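# Limits of general-purpose memory estimation with asymptotically fractional weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the memory parameter $d$ when the moving average weights of a nonstationary process equal the fractional weights up to a relative error $O(k^{-\beta})$ at lag $k$, where $1\le\beta\le2$ and $d>\beta$. Under the conditions of Shimotsu and Phillips and a bounded short-memory spectrum, the exact local Whittle estimator keeps its $N(0,\frac14)$ limit at all the usual polynomial bandwidths if $d\le\beta+\frac34$. Beyond this point no estimator retains the usual rate throughout the class, even for Gaussian data. The Gaussian minimax rate is $n^{-2\beta/(4d-1)+o(1)}$ when the largest admissible $d$ lies in $[\beta+\frac34,\beta+1]$, and its exponent is of order $1/d$ for large $d$. The lower bound hides a change of $d$ among the zeros of a Gaussian power series.

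*Key words and phrases.* All-pass filter, exact local Whittle estimation, Gaussian power series, minimax rate, nonstationarity.

## 1. Introduction

The memory parameter of a stationary Gaussian series with spectral density $G\lambda^{-2d}(1+O(\lambda^\beta))$, $0<\beta\le 2$, can be estimated at the rate $n^{-\beta/(2\beta+1)}$ and no faster [4]. The local Whittle estimator [9] comes arbitrarily close to this rate. Comparable rates are available for nonstationary series through tapering [6, 13], wavelets [7], extended Fourier transforms [1] and the exact local Whittle (ELW) estimator of Shimotsu and Phillips [12]; see also [3, 11]. The ELW estimator has the same limit distribution for every $d$. In all this work the nonstationary series is an exact integer or fractional sum of a stationary one.

Shimotsu and Phillips ([12], Remark 3) raise the possibility of extending their results to the processes of Robinson and Marinucci [10], whose weights need only satisfy $\phi_k\sim k^{d-1}/\Gamma(d)$ and $\phi_k-\phi_{k+1}=O(|\phi_k|/k)$. We know of no earlier answer. This paper shows that the extension stops at a definite value of $d$, and that the obstacle applies to every estimator.

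The leading case is $\phi_k=ck^{d-1}(1+O(1/k))$ with $d>1$, which is a subclass of that in [10]. Under the conditions of [12] and a bounded short-memory spectrum, the ELW limit theory survives at every bandwidth $n^\alpha$, $0<\alpha<\frac23$, if $d\le\frac74$. For Gaussian data and a parameter interval with upper endpoint $d$, the exponent of the minimax rate is as follows.

| Range | Exponent |
|---|---|
| $1<d\le 7/4$ | $1/3$ |
| $7/4\le d\le2$ | $2/(4d-1)$ |
| $d>2$ | between $2/(4d-1)$ and $2/(2d+3)$ |

The bounds in the last row differ by a factor of less than two, and we do not close that gap.

The main result is the lower bound. The bound in [4] compares two nearby spectral densities. We use instead a random all-pass filter, which leaves the spectrum unchanged while its weights imitate a small amount of fractional integration. Such a filter adds zeros to the generating function of the innovations. That function has many zeros of its own, and we show that the added ones cannot be detected.

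Two earlier ideas lie behind this step. Peres and Virág [8] showed that conditioning the complex Gaussian power series to vanish at given points multiplies it by a Blaschke product. Holroyd and Soo ([5], Proposition 13) showed that its zeros are insertion tolerant. Lemma 4.5 is a quantitative counterpart for real coefficients and many zeros.

## 2. Estimation with asymptotically fractional weights

Fix $\beta\in[1,2]$, and let $\pi_k(d)$ be the coefficient of $z^k$ in $(1-z)^{-d}$. We observe $X_1,\dots,X_n$ from

$$X_t=\sum_{k=0}^{t-1}\phi_ku_{t-k},\qquad \phi_k=g\{\pi_k(d_0)+\psi_k\},\qquad |\psi_k|\le K(1+k)^{d_0-1-\beta},\tag{1}$$

where $d_0>\beta$, $g>0$ and $u_t$ is stationary with mean zero and spectral density $f_u$. The model of [12] has $\psi=0$. Since $\beta\ge1$, the weights $\phi_k/g$ belong to the class of [10].

### 2.1. The exact local Whittle estimator

Let $\lambda_j=2\pi j/n$ and $w_a(\lambda)=(2\pi n)^{-1/2}\sum_{t=1}^na_te^{it\lambda}$. The operator $\Delta^d=(1-L)^d$ acts on series set to zero for $t\le0$. The ELW estimator $\widehat d$ minimizes

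$$R(d)=\log\widehat G(d)-\frac{2d}m\sum_{j=1}^m\log\lambda_j,\qquad \widehat G(d)=\frac1m\sum_{j=1}^m|w_{\Delta^dx}(\lambda_j)|^2,$$

over $[\Delta_1,\Delta_2]$.

**Assumption 1.** $f_u$ is bounded, and $f_u(\lambda)=G_0(1+O(\lambda^\beta))$ as $\lambda\to0+$, with $G_0>0$.

**Assumption 2.** $u_t=C(L)\varepsilon_t=\sum_{j\ge0}c_j\varepsilon_{t-j}$ with $\sum c_j^2<\infty$. For small $\lambda>0$, $C(e^{i\lambda})$ has a derivative that is $O(\lambda^{-1})$.

**Assumption 3.** The $\varepsilon_t$ are martingale differences with conditional variance one and finite, constant conditional third and fourth moments.

**Assumption 4.** $m=[n^\alpha]$, where

$$0<\alpha<\min\Big\{\frac{2\beta}{2\beta+1},\ \frac{4\beta}{4d_0-1},\ 4(\beta+1-d_0)\Big\}.$$

**Assumption 5.** $d_0\in(\Delta_1,\Delta_2)$ and $\Delta_2-\Delta_1\le\frac92$.

Apart from the boundedness of $f_u$, Assumptions 1–3 and 5 are those of [12], Theorem 2.2. For polynomial bandwidths that theorem requires $\alpha<2\beta/(2\beta+1)$. Assumption 4 reduces to this requirement exactly when $d_0\le\beta+\frac34$.

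**Theorem 2.1.** *Under (1) and Assumptions 1–5, $m^{1/2}(\widehat d-d_0)\xrightarrow{d}N(0,\frac14)$.*

### 2.2. A lower bound for all estimators

Fix $\beta<d_1<d_2$ and $K>0$. Let $\mathcal P$ be the set of models (1) with $d_0\in[d_1,d_2]$, $g\in[\frac12,2]$ and $u_t$ i.i.d. $N(0,1)$. Define

$$\underline r(d)=\min\Big\{\frac{\beta}{2\beta+1},\frac{2\beta}{4d-1}\Big\},\qquad 
\bar r(d)=\begin{cases}\underline r(d),&d\le\beta+1,\\[2pt] \dfrac{2\beta}{2d+2\beta+1},&d>\beta+1.\end{cases}$$

Both functions are continuous and nonincreasing.

**Theorem 2.2.** *Let $r>\bar r(d_2)$, and let $\widetilde d_n$ be any sequence of estimators.*

(a) $\displaystyle\liminf_{n\to\infty}\ \sup_{\mathcal P}\ \Pr(|\widetilde d_n-d_0|>n^{-r})\ge\tfrac12$.

(b) *There is a model in $\mathcal P$, not depending on $n$, under which $n^r(\widetilde d_n-d_0)$ is not $O_p(1)$.*

**Remark 1.** The threshold $\beta+\frac34$ is sharp. If $d_2>\beta+\frac34$, choose $2\bar r(d_2)<\alpha<2\beta/(2\beta+1)$. The bandwidth $m=[n^\alpha]$ is permitted in [12]. Yet by (b) there is a Gaussian process (1), with $d_0$ as close to $d_2$ as desired, for which $m^{1/2}(\widehat d-d_0)$ is not even tight. Every other estimator fails in the same way for some such process.

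### 2.3. Attainment

Write $w^\tau_a$ for the transform of $\tau(t/n)a_t$. Take $\tau(x)=\sin^{2q}\pi x$ with an integer $q\ge d_2+2$, put $m=[n^{2\underline r(d_2)}]$, and define

$$d_n^\dagger=\frac12+\frac12\log_2\frac{\sum_{m/4<j\le m/2}|w_x^\tau(\lambda_j)|^2}{\sum_{m/2<j\le m}|w_x^\tau(\lambda_j)|^2}.$$

**Theorem 2.3.** *Uniformly over $\mathcal P$, $d_n^\dagger-d_0=O_p(n^{-\underline r(d_2)}\log n)$.*

**Remark 2.** Theorems 2.2 and 2.3 determine the minimax exponent when $d_2\le\beta+1$. The new exponent has a simple source. Remainders $\psi_k$ at lags of order $n$ can contribute a relative amount $m^{2d-1}n^{-2\beta}$ to the averaged periodogram, which matches the sampling error $m^{-1/2}$ at $m=n^{4\beta/(4d-1)}$. For $\beta+\frac34<d\le\beta+1$, Theorem 2.2 shows that no correction for this term can improve the exponent.

## 3. Proofs

The symbols $c$ and $C$ denote positive constants, and $\ell$ denotes a factor $C(\log n)^C$. Their values may change from line to line. An asterisk denotes complex conjugation. We write $d$ for $d_0$ and put

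$$y_t=\sum_{k<t}\psi_ku_{t-k},\qquad \eta_n=(m/n)^\beta+m^{2d-1}n^{-2\beta},\qquad \rho_n=\eta_n+n^{2(d-\beta-1)}+m^{-1}.$$

On a fixed interval we use the inequalities

$$\sup|F|^p\le C\int(|F|^p+|F'|^p),\qquad p=1,2.\tag{2}$$

### 3.1. Proof of Theorem 2.1

By scale invariance take $g=1$, so that $X=\Delta^{-d}u+y$. Assumption 4 gives $d<\beta+1$ and $\rho_n=O(n^{-c}m^{-1/2})$.

Let $\widehat G_\circ$ and $R_\circ$ be computed from $\Delta^{-d}u$ in place of $X$. We use the following results from Section 4 of [12]; see its equations (10), (11), (55), (60) and the end of its Section 4.2. Uniformly in $|\theta|\le\frac14$,

$$\frac{\widehat G_\circ(d+\theta)}{G_0m^{-1}\sum\lambda_j^{2\theta}}\xrightarrow{p}1,\qquad R_\circ(d+\theta)-R_\circ(d)\ge\frac{\theta^2}2-o_p((\log n)^{-8}).\tag{3}$$

Also, uniformly in $|\theta|\le c(\log n)^{-4}$,

$$R_\circ''(d+\theta)\xrightarrow{p}4,\qquad m^{1/2}R_\circ'(d)\xrightarrow{d}N(0,4).\tag{4}$$

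*The score.* Put $w_j(\theta)=w_{\Delta^\theta u}(\lambda_j)$ and $z_j(\theta)=w_{\Delta^{d+\theta}y}(\lambda_j)$. Then

$$D(\theta):=\widehat G(d+\theta)-\widehat G_\circ(d+\theta)=\frac1m\sum_{j=1}^m\{2\operatorname{Re}w_j(\theta)^*z_j(\theta)+|z_j(\theta)|^2\}.$$

The coefficient of $u_s$ in $w_j'(0)-\log(1-e^{i\lambda_j})w_j(0)$ has modulus

$$(2\pi n)^{-1/2}\Big|\sum_{p>n-s}\frac{e^{ip\lambda_j}}p\Big|\le Cn^{-1/2}\min\Big\{\log n,\frac n{j(n-s+1)}\Big\}.$$

The second moments of these differences therefore sum to at most $\ell$. The sequence $\log(1-e^{i\lambda_j})$ has maximum modulus and total variation $O(\log n)$. Lemma 4.3 and the Cauchy–Schwarz inequality now give $D(0),D'(0)=O_p(\ell\rho_n)$. Hence

$$\widehat G(d)\xrightarrow{p}G_0,\qquad R'(d)-R_\circ'(d)=o_p(m^{-1/2}).\tag{5}$$

*Consistency.* Let $\tau(x)=(1-\cos^{2Q}\pi x)^q$, with $q$ as required by Lemma 4.4 for $\Theta=[\Delta_1-d,\Delta_2-d]$. Fix $\kappa\in(0,1)$. Since $\tau$ is a trigonometric polynomial of degree $Qq$, for large $n$ the tapered transform at $\kappa m\le j\le m-Qq$ depends only on the untapered ordinates $1,\dots,m$. Project the series on these frequencies, and use $0\le\tau\le1$ and Parseval's identity. This gives

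$$\widehat G(d+\theta)\ge\frac1m\sum_{\kappa m\le j\le m-Qq}|w^\tau_{\Delta^{d+\theta}x}(\lambda_j)|^2 .$$

Since $m^{-1}\sum\log\lambda_j=\log\lambda_m-1+o(1)$, Lemma 4.4 and (5) yield, uniformly on $\Theta$,

$$R(d+\theta)-R(d)\ge\log\Big\{\int_0^1\tau^2\cdot\int_\kappa^1(ex)^{2\theta}dx\Big\}+o_p(1).$$

As $\kappa\downarrow0$ and $Q\uparrow\infty$, the expression in braces increases to $\int_0^1(ex)^{2\theta}dx$. By Jensen's inequality this exceeds one for $\theta\ne0$. By compactness, one choice of $\kappa$ and $Q$ keeps the logarithm above a positive constant outside any given neighborhood of zero. Thus $\widehat d\xrightarrow{p}d$.

*The Hessian.* The $n\times n$ matrix $\Lambda$ of $\log(1-L)$ has operator norm at most $1+\log n$, and lower triangular Toeplitz matrices commute. So the coefficient arrays of $w_j^{(k)}(\theta)$ and $z_j^{(k)}(\theta)$ are those of $w_j(0)$ and $z_j(0)$ multiplied on the right by $\Lambda^ke^{\theta\Lambda}$. By Lemmas 4.1 and 4.3, (2) and (3), for $k\le2$ and uniformly in $|\theta|\le\epsilon$,

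$$D^{(k)}(\theta)=O_p(\ell n^{2\epsilon}\rho_n^{1/2}),\qquad |\widehat G_\circ^{(k)}(d+\theta)|+\widehat G_\circ(d+\theta)^{-1}=O_p(\ell n^{2\epsilon}).$$

For small fixed $\epsilon$, both $R-R_\circ$ and $R''-R_\circ''$ are then $O_p(n^{-c})$ uniformly on $[d-\epsilon,d+\epsilon]$. Consistency and (3) imply $\widehat d-d=o_p((\log n)^{-4})$. The theorem follows from $R'(\widehat d)=0$, (4) and (5). ∎

### 3.2. Proof of Theorem 2.2

Let $U(z)=\sum_{t\ge0}u_{t+1}z^t$. The sample consists of the first $n$ coefficients of $\phi(z)U(z)$. Write $[z^t]$ for the coefficient of $z^t$. Let $\mathrm{TV}$ be the total variation distance between the laws of two series, and $\mathrm{TV}_n$ that between the laws of their first $n$ coefficients.

**Proposition 3.1.** *Let $d>\beta$, $\bar r(d)<r<\frac12$ and $\delta=n^{-r}$. Let $\xi(z)=(1-z)^{-d}+P(z)$, with $P$ a real polynomial. There are constants $g_n\to1$ and random real power series $H_n$, independent of $U$, such that*

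$$\mathrm{TV}_n\big(g_n(1-z)^{-\delta}H_nU,\ U\big)\to0,\tag{6}$$

$$\max_{t<n}\ (1+t)^{\beta+1-d}\,\big|[z^t]\,\xi(H_n-1)\big|\xrightarrow{p}0.\tag{7}$$

We first deduce the theorem. We may assume $K<1$, so that $\phi_0\neq0$ on $\mathcal P$. After increasing $d_1$, we may choose $r'$ with $\bar r(d_1)<r'<\min(r,\frac12)$. Put $\delta=n^{-r'}$.

The coordinates $d$, $g$ and $\psi_k(1+k)^{\beta+1-d}$ identify $\mathcal P$ with the compact product $[d_1,d_2]\times[\frac12,2]\times[-K,K]^{\mathbb N}$. Call a point *regular* if $d>d_1$, $\frac12<g<2$, and $\psi=P$ is a polynomial satisfying the bounds in (1) strictly. Regular points are dense. At a regular point consider

$$\phi^{(0)}=g\,\xi\,(1-z)^\delta,\qquad \phi^{(1)}=gg_n\,\xi H_n .$$

The first filter has memory parameter $d-\delta$ and remainder $P_k+O(\delta/(1+k))$. The second has memory parameter $d$ and remainder $P+\xi(H_n-1)$, which we set to zero at the unobserved lags $k\ge n$. By (7) and $d>\beta$, with probability tending to one both filters lie in $\mathcal P$ and in any given neighborhood of the regular point.

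Multiplying the two series in (6) by $\phi^{(0)}$ gives $\mathrm{TV}_n(\phi^{(1)}U,\phi^{(0)}U)\to0$. Consequently

$$\Pr\nolimits_{\phi^{(0)}}(|\widetilde d_n-d+\delta|>\delta/3)+E\Pr\nolimits_{\phi^{(1)}}(|\widetilde d_n-d|>\delta/3)\ge1-o(1).\tag{8}$$

Since $n^{-r}=o(\delta)$, this proves (a).

If (b) were false, $\mathcal P$ would be the union over $n_0$ of the sets on which $\Pr(|\widetilde d_n-d_0|>\delta/3)\le\frac14$ for all $n\ge n_0$. The law of the sample is continuous in total variation, so each of these probabilities is lower semicontinuous and the sets are closed. By Baire's theorem one of them contains a neighborhood of a regular point. At that point the left side of (8) is at most $\frac12+o(1)$, a contradiction. ∎

### 3.3. Proof of Proposition 3.1

Let $\gamma=n^{-\epsilon}$, where $\epsilon\in(0,r/6)$ will be taken small, and put

$$\omega_0=\gamma/(n\delta^2).$$

Then $1/n\le\omega_0\to0$. If a nonrandom real series $F$ satisfies

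$$\sum_t\big([z^t](F-1)\big)^2\le C\delta^2\omega_0,\tag{9}$$

then $\mathrm{TV}_n(FU,U)\to0$. Indeed, the Kullback–Leibler divergence is

$$\frac n2(F_0^2-1-\log F_0^2)+\frac12\sum_{t=1}^{n-1}(n-t)F_t^2=O(\gamma).$$

**Step 1: the case $d\le\beta+\frac34$.** Here a smooth perturbation, in the spirit of [4], is enough. Put $w=1-z$ and

$$\chi=\Big(\frac w{w+\omega_0}\Big)^3,\qquad H_n=1+\chi\{(w/\omega_0)^\delta-1\},\qquad g_n=\omega_0^\delta .$$

For $|\arg w|\le3\pi/4$ and $x=|w|/\omega_0$,

$$|\chi|\le C\min(1,x^3),\qquad|1-\chi|\le C\min(1,x^{-1}),\qquad|(w/\omega_0)^{\pm\delta}-1|\le C\delta\max(x,x^{-1})^{1/4}.$$

The series $F=g_nw^{-\delta}H_n$ has $F-1=(1-\chi)\{(w/\omega_0)^{-\delta}-1\}$. Parseval's identity gives (9), and hence (6).

The same bounds give $|\xi(H_n-1)|\le C\delta\omega_0^{-\beta}|w|^{\beta-d}$ for $|w|\le4$ in this sector. By Cauchy's estimate, the derivative of $\xi(H_n-1)$ is $O(\delta\omega_0^{-\beta}|w|^{\beta-d-1})$ in the unit disc. Integrating it over $|z|=1-1/(t+1)$ for $t\ge1$ bounds the maximum in (7) by $C\delta\omega_0^{-\beta}=Cn^\beta\delta^{2\beta+1}\gamma^{-\beta}$. This tends to zero for small $\epsilon$.

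From now on $d>\beta+\frac34$.

**Step 2: a factorization.** Let

$$h_0(z,w)=\frac{e^{iw}+z}{e^{iw}-z},\qquad h(z,w)=h_0(z,w)+h_0(z,-w),\qquad \sigma(\omega)=\frac\delta{2\pi}\log\frac{C_0|1-e^{i\omega}|}{\omega_0}.$$

Choose the constant $C_0$ so that $\delta\le\sigma\le C\delta\log n$ on $[\omega_0,\pi]$, and put $g_n=(\omega_0/C_0)^\delta$. The Schwarz integral formula gives $g_n(1-z)^{-\delta}=Fe^{-S}$, where

$$F(z)=\exp\Big\{-\int_0^{\omega_0}h(z,\omega)\sigma(\omega)\,d\omega\Big\},\qquad S(z)=\int_{\omega_0}^\pi h(z,\omega)\sigma(\omega)\,d\omega .$$

On the unit circle $\log|F|=-2\pi\sigma(\omega)I\{|\omega|<\omega_0\}$. Both this function and $|F|-1$ have squared $L^2$ norm $O(\delta^2\omega_0)$, and so does the conjugate function $\arg F$. Hence $F$ satisfies (9).

For $a=e^{i\omega-y}$ with $y>0$, define

$$b_a(z)=\frac{e^{-y}-ze^{-i\omega}}{1-e^{-y}ze^{-i\omega}},\qquad B_a=b_ab_{a^*},\qquad B_A=\prod_{a\in A}B_a .$$

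The product $B_A$ has real coefficients and modulus one on the unit circle. We shall take $H_n=B_Ae^S$ for a random finite set $A$. Then $g_n(1-z)^{-\delta}H_n=FB_A$, so (6) follows from

$$\mathrm{TV}(B_AU,U)\to0.\tag{10}$$

For analytic $f$ write $\langle a,f\rangle=\frac12\int_{-y}^yf(\omega+iv)\,dv$. Differentiation with respect to $y$ shows that

$$B_a(z)=\exp\{-\langle a,h(z,\cdot)\rangle\}\tag{11}$$

whenever $h(z,\cdot)$ has no pole on the segment of integration. A zero at depth $y$ thus acts like a mass $y$ at frequency $\omega$, and these masses must imitate the density $\sigma$.

**Step 3: choosing the zeros.** Divide $[\omega_0,\pi]$ into $O(\log n)$ bands $[\lambda,\lambda']$ with $2\lambda\le\lambda'\le4\lambda$. Divide each band into $N=\lceil\gamma^4/\delta\rceil$ equal blocks. Fix an integer $J$ with $\epsilon J\ge d+3$. For a block $I$ with left endpoint $\omega_I$, in the band starting at $\lambda$, put

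$$f_p(w)=\Big(\frac{w-\omega_I}{|I|}\Big)^p\quad(0\le p<J),\qquad Y_j=\lambda\delta^2\gamma^{j-1}\asymp\delta\gamma^{j+3}|I|\quad(0\le j\le J).$$

Blocks are treated independently. In each block the zeros are drawn in stages $j=0,\dots,J$, and each stage corrects the sampling error of the preceding one. Given the earlier stages, let $A_{j,I}$ be Poisson with intensity

$$\tfrac23\,s_j(\omega)Y_j^{-2}\,d\omega\,dy\qquad\text{on }I\times[Y_j,2Y_j],$$

where

$$s_0=\sigma-\sum_{j=1}^J\delta\gamma^j,\qquad s_j=\delta\gamma^j-q_j\quad(j\ge1).$$

To define $q_j$, introduce the real numbers

$$e_{j,p}=\sum_{a\in A_{j,I}}\langle a,f_p\rangle-\int_If_ps_j .$$

Let $q_{j+1}$ be the polynomial of degree less than $J$ with $\int_If_pq_{j+1}=e_{j,p}$ for all $p<J$. If its maximum modulus on $I$ exceeds $\delta\gamma^{j+1}$, replace it by zero. Finally, let $A_I=\bigcup_jA_{j,I}$ and $A=\bigcup_IA_I$.

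For large $n$, each $s_j$ is nonnegative, with maximum and total variation on $I$ at most $C\delta\gamma^j\log n$. In particular, $A$ can be realized as a subset of the Poisson process $\bar A$ obtained by replacing every $s_j$ with this bound.

Call an event *overwhelming* if its complement has probability smaller than every power of $1/n$. Comparison with $\bar A$ shows that

$$\sum_{a\in A_I}y\le C\delta|I|\log n\qquad\text{for all }I\tag{12}$$

is overwhelming. The variables truncated below have second moments bounded by a power of $n$. Restricting them to overwhelming events therefore changes their means by less than every power of $1/n$.

Since $\langle a,f_p\rangle=y\{f_p(\omega)+O(\delta)\}$, the conditional mean of $e_{j,p}$ is $O(\delta^2\gamma^j|I|\log n)$. Its summands are $O(Y_j)$, and their expected number is $O(\gamma^{-3}\log n)$. Bernstein's inequality at the level $Y_j\gamma^{-7/4}$ shows that

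$$|e_{j,p}|\le C\delta\gamma^{j+5/4}|I|\qquad\text{for all }j,p,I$$

is overwhelming. By equivalence of norms on polynomials of degree less than $J$, no $q_j$ is replaced on this event. The errors then telescope:

$$\sum_{a\in A_I}\langle a,f_p\rangle-\int_If_p\sigma=e_{J,p}=O(\delta\gamma^J|I|),\qquad p<J.\tag{13}$$

The bound on the conditional means also gives

$$\sup_I|Eq_j|\le\ell\delta^2.\tag{14}$$

**Step 4: the zeros cannot be detected.** Insert the zeros one band and one stage at a time. Conditionally on the earlier insertions, Lemma 4.5 applies with $\kappa=C\delta\gamma^j\log n$ and $M=3\gamma^{1-j}\delta^{-2}$. Multiplying two series by the factors already inserted cannot increase their total variation distance. Each insertion therefore changes the law by at most $\ell\gamma^{1/2}$. There are $O(\log n)$ insertions, which proves (10) and hence (6).

**Step 5: the arc near $z=1$.** To prove (7), let $T$ be the smallest power of two exceeding $t+1$. Apply Cauchy's coefficient formula on $|z|=1-1/T$, where $|z|^{-t-1}\le4$. Put

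$$\omega_T=\max\{\omega_0/2,\ N\gamma/T\}.$$

Suppose first that $|\arg z|\le\omega_T$. For every block $I$, the distance from $z$ to the arcs $e^{\pm iI}$ is at least $c|I|/\gamma$. Indeed, if $|\arg z|\le\lambda/2$, the distance is at least $c\lambda$, and $N\gamma\ge1$. Otherwise $\omega_0\le\lambda<2\omega_T$, which forces $\omega_T=N\gamma/T$ and so $1/T>\lambda/(2N\gamma)$.

Since $|I|/\gamma\ge c/n$, the function $h(z,\cdot)$ is analytic and $O(n)$ on a disc of radius $c|I|/\gamma$ about $\omega_I$. Within distance $2|I|$ of $\omega_I$, it is therefore a combination of $f_0,\dots,f_{J-1}$ with coefficients $O(n)$, plus a remainder $O(n\gamma^J)$. By (11)–(13), on an overwhelming event,

$$H_n(z)-1=O(n\gamma^J)=O(n^{-d-2}).$$

As $|\xi|\le Cn^d$, this arc contributes $O(n^{-2})$ to the coefficient.

**Step 6: the rest of the circle.** Let $\Gamma_T$ be the part of the circle with $|\arg z|>\omega_T$, and put

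$$\|f\|_T=\int_{\Gamma_T}|\xi f|\,|dz|,\qquad k_\omega(z)=|e^{i\omega}-z|^{-1}+|e^{-i\omega}-z|^{-1}.$$

On the circle $|\xi|\le C|\arg z|^{-d}$, with $d>1$. Splitting the integral at $|\arg z|=\omega/2$ gives

$$\|1\|_T\le C\omega_T^{1-d},\qquad\|k_\omega\|_T\le\ell\,\omega_T^{1-d}/\omega.\tag{15}$$

With $\zeta=ze^{-i\omega}$ we have

$$b_a-1=-\frac{(1-e^{-y})(1+\zeta)}{1-e^{-y}\zeta},\qquad|1-e^{-y}\zeta|\ge c(y+|1-\zeta|).\tag{16}$$

Hence $x_a:=B_a-1$ satisfies $|x_a|\le Cyk_\omega$. Also $\int_0^\pi k_\omega\,d\omega\le\ell$, so $|S|\le\ell\delta$. Because $|B_a|\le1$,

$$\Big|H_n-1-\sum_ax_a-S\Big|\le\sum_{a\ne a'}|x_ax_{a'}|+|S|\sum_a|x_a|+C|S|^2 .$$

Replacing $A$ by $\bar A$ shows that the right side has mean at most $\ell\delta^2$. By (15) and Markov's inequality, with probability tending to one its $\|\cdot\|_T$ norm is at most $\ell\delta^2\omega_T^{1-d}$ for all $O(\log n)$ values of $T$.

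The linear part contributes $\sum_IZ_I$, where

$$Z_I=\frac1{2\pi i}\int_{\Gamma_T}\frac{\xi(z)}{z^{t+1}}\Big\{\sum_{a\in A_I}x_a(z)+\int_Ih(z,\omega)\sigma(\omega)\,d\omega\Big\}dz .$$

These $O(N\log n)$ variables are independent. By (15), $|Z_I|\le\ell\delta\omega_T^{1-d}/N$ whenever the bound in (12) holds for $I$. Truncate each $Z_I$ to that event and apply Hoeffding's inequality. With probability tending to one, for all $t<n$,

$$\Big|\sum_I(Z_I-EZ_I)\Big|\le\ell\,\delta N^{-1/2}\omega_T^{1-d}.$$

It remains to bound the means. From (16),

$$\frac{b_a-1}y=-h_0(z,\omega-iy)+O(yk_\omega),\qquad (b_a-1)(b_{a^*}-1)=O\Big(\frac{y^2k_\omega}{y+\sin\omega}\Big).$$

Moreover, $h_0(z,\omega-iy)-h_0(z,\omega)$ is the $\omega$-derivative of $-i\int_0^yh_0(z,\omega-iv)\,dv$, which is $O(yk_\omega)$. Treating $a^*$ in the same way, we obtain

$$\frac{x_a}y=-h(z,\omega)+\frac{\partial\Psi}{\partial\omega}+O\Big(\frac{yk_\omega}{y+\sin\omega}\Big),\qquad|\Psi|\le Cyk_\omega .$$

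Multiply by $y$ and integrate against the intensity of $A_{j,I}$. The first term gives $-\int_Ihs_j$. For the second, integrate by parts on $I$, using the bound on the maximum and variation of $s_j$. For the third, use $\int_0^\pi(y+\sin\omega)^{-1}d\omega\le\ell$. By (15), the $\|\cdot\|_T$ norms of these two errors, summed over a band, are at most

$$\ell\,\delta NY_j\,\omega_T^{1-d}/\lambda\le\ell\,\delta^2\omega_T^{1-d}.$$

Finally, $\sum_js_j=\sigma-\sum_jq_j$, so (14) and (15) give $\sum_I|EZ_I|\le\ell\delta^2\omega_T^{1-d}$.

**Step 7: conclusion.** With probability tending to one, for all $t<n$,

$$\big|[z^t]\,\xi(H_n-1)\big|\le Cn^{-2}+\ell\,\gamma^{-2}\delta^{3/2}\omega_T^{1-d}.$$

If $d\le\beta+1$, use $T\le2n$ and $\omega_T\ge\omega_0/2$. The maximum in (7) is then at most

$$o(1)+\ell\,\gamma^{-C}n^\beta\delta^{2d-1/2}.$$

If $d>\beta+1$, use $\omega_T^{1-d}\le C\omega_0^{-\beta}(N\gamma/T)^{\beta+1-d}$. The maximum is then at most

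$$o(1)+\ell\,\gamma^{-C}n^\beta\delta^{d+\beta+1/2}.$$

In both cases the exponent of $\gamma$ depends only on $d$ and $\beta$. Since $r>\bar r(d)$, the bound tends to zero for small $\epsilon$. ∎

### 3.4. Proof of Theorem 2.3

The estimator does not depend on $g$. The choice of $m$ gives $\eta_n=O(m^{-1/2})$ uniformly over $\mathcal P$. Apply Lemma 4.4 to both sums, with $\Theta=[-d_2,0]$ and $\theta=-d$. Their ratio is

$$\frac{\int_{1/4}^{1/2}x^{-2d}dx}{\int_{1/2}^1x^{-2d}dx}+O_p(m^{-1/2}\log n)=2^{2d-1}+O_p(m^{-1/2}\log n),$$

uniformly over $\mathcal P$. Taking logarithms completes the proof. ∎

## 4. Technical lemmas

In Lemmas 4.1–4.4, model (1) holds with $g=1$, Assumptions 1–3 hold, $m$ is the integer part of a positive power of $n$, and $\eta_n=O(m^{-1/2})$. For given $K$, the constants are uniform in $\psi$. In Lemmas 4.1, 4.2 and 4.4 they are also uniform for $d$ in compact subsets of $(\beta,\infty)$.

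The taper is $\tau(x)=(1-\cos^{2Q}\pi x)^q$ on $[0,1]$ and zero elsewhere, with $q=0$ meaning no tapering. We write $w_j^\tau=w_u^\tau(\lambda_j)$. The weights $c_1,\dots,c_m$ are any complex numbers with bounded maximum modulus and total variation.

**Lemma 4.1.** *For an $m\times n$ array $b$, let $b_j(u)=\sum_sb_{js}u_s$ and $\|b\|^2=\sum|b_{js}|^2$. Then $E\sum_j|b_j(u)|^2\le C\|b\|^2$, and*

$$E\Big|\sum_j(w_j^\tau)^*b_j(u)-\mu(b)\Big|^2\le C\|b\|^2,\qquad \mu(b)=G_0\Big(\frac{2\pi}n\Big)^{1/2}\sum_{j,s}\tau(s/n)e^{-is\lambda_j}b_{js}.$$

*Proof.* The first claim holds because $f_u$ is bounded. For the same reason the map from $\varepsilon$ to $(u_1,\dots,u_n)$ has bounded norm, and the map from $u$ to $(w_j^\tau)$ has norm at most one. The sum is thus a quadratic form in $\varepsilon$ with Hilbert–Schmidt norm $O(\|b\|)$. By Assumption 3 its variance is $O(\|b\|^2)$.

For the mean, let $\widehat a_j$ and $\widehat b_j$ be the transfer functions of $w_j^\tau$ and $b_j(u)$. The mean is $\sum_j\int f_u\widehat a_j^{\,*}\widehat b_j$, and replacing $f_u$ by $G_0$ gives $\mu(b)$. Since $\beta\ge1$,

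$$\int|f_u-G_0|^2|\widehat a_j|^2\le C\int\big(\lambda_j^{2\beta}+|1-e^{i(\lambda-\lambda_j)}|^2\big)|\widehat a_j|^2\le C(\lambda_m^{2\beta}+n^{-1})\le C/m .$$

By the Cauchy–Schwarz inequality the replacement costs $O(\|b\|)$. ∎

**Lemma 4.2.** *Let $v_j=(1-e^{i\lambda_j})^dw_y^\tau(\lambda_j)$. Its coefficient array satisfies $\|b\|^2\le Cm\eta_n\log n$, and*

$$E\Big|\sum_jc_j(w_j^\tau)^*v_j\Big|\le C(1+m\eta_n)\log n .$$

*Proof.* We have

$$b_{js}=(2\pi n)^{-1/2}(1-e^{i\lambda_j})^de^{is\lambda_j}\sum_{k\le n-s}\psi_ke^{ik\lambda_j}\tau((s+k)/n).$$

The terms with $k\le n/m$ sum to $O((n/m)^{d-\beta})$. Apply Parseval's identity in $j$ to the others. This gives

$$\|b\|^2\le C(m/n)^{2d}\Big\{m(n/m)^{2d-2\beta}+n\sum_{n/m<k<n}\psi_k^2\Big\}\le Cm\eta_n\log n .$$

For the array $c_jb_{js}$, the centering in Lemma 4.1 is

$$G_0\sum_{k<n}\psi_k\,t_k\sum_jc_j(1-e^{i\lambda_j})^de^{ik\lambda_j},\qquad t_k=\frac1n\sum_{s=1}^n\tau\Big(\frac sn\Big)\tau\Big(\frac{s+k}n\Big)\in\Big[0,1-\frac kn\Big].$$

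Summation by parts bounds the sum over $j$ by $C\lambda_m^d\min\{m,n/\min(k,n-k)\}$. Its product with $t_k$ is therefore $O(\lambda_m^d\min\{m,n/k\})$. Summing over $k$ bounds the centering by $C\{m(m/n)^\beta+m^dn^{-\beta}\}\log n$. The claim follows because $m^dn^{-\beta}\le(m\eta_n)^{1/2}$. ∎

**Lemma 4.3.** *Suppose $d<\beta+1$, and let $z_j$ be either $z_j(0)$ or $z_j'(0)$ from Section 3.1. Its coefficient array satisfies $\|b\|^2\le\ell m\rho_n$, and $E|\sum_jc_jw_u(\lambda_j)^*z_j|\le\ell m\rho_n$.*

*Proof.* Take $q=0$ in Lemma 4.2. For $z_j(0)$ it suffices to treat $z_j(0)-v_j$, in which $u_s$ has coefficient

$$-(2\pi n)^{-1/2}e^{is\lambda_j}\sum_{k\le n-s}\psi_ke^{ik\lambda_j}\sum_{p>n-s-k}\pi_p(-d)e^{ip\lambda_j}.$$

Since $\pi_p(-d)=O(p^{-d-1})$ and $d>\beta\ge1$, this is $O(n^{-1/2}(1+n-s)^{d-1-\beta})$. The squared norm of this array is at most $\ell m(n^{2(d-\beta-1)}+n^{-1})$.

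The contribution of frequency $j$ to the centering in Lemma 4.1 is

$$-\frac{G_0c_j}n\sum_{k<n}\psi_ke^{ik\lambda_j}\sum_{p\ge1}\min(p,n-k)\,\pi_p(-d)e^{ip\lambda_j}.$$

The inner sum equals $-de^{i\lambda_j}(1-e^{i\lambda_j})^{d-1}+O((n-k)^{1-d})$. The contribution is therefore $O(m^{d-1}n^{-\beta}+n^{-1}\log n)$, which is at most $\ell\rho_n$ because $d-1<\beta$. Lemma 4.1 and $m\rho_n\ge1$ give the result for $z_j(0)$.

For $z_j'(0)-\log(1-e^{i\lambda_j})v_j$, the same formulas hold with $\pi_p(-d)$ replaced by its derivative in $d$, which is $O(p^{-d-1}\log(p+1))$. Each bound changes only by a power of $\log n$. ∎

**Lemma 4.4.** *Let $\Theta$ be a compact interval on which $2q\ge4+\max(|\theta|,|d+\theta|)$. Fix $\kappa>0$. For $\kappa m\le j_1\le j_2\le m$,*

$$E\sup_{\theta\in\Theta}\Big|\frac{\lambda_m^{-2\theta}}m\sum_{j=j_1}^{j_2}|w^\tau_{\Delta^{d+\theta}x}(\lambda_j)|^2-G_0\int_0^1\tau^2\cdot\int_{j_1/m}^{j_2/m}x^{2\theta}dx\Big|\le Cm^{-1/2}\log n .$$

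*Proof.* Fourier inversion for $e^x\tau(x)$ gives $\tau(x)=\int f(\omega)e^{(i\omega-1)x}d\omega$, with $|f(\omega)|\le C(1+|\omega|)^{-2q}$. For $x\ge0$ and complex $\nu$ with $|\nu|\le2q-3$, define

$$\begin{aligned}\mathcal E_j(x;\nu)&=(1-e^{i\lambda_j})^{-\nu}\sum_{k\ge0}\pi_k(-\nu)e^{ik\lambda_j}\tau(x+k/n)-\tau(x)\\&=\int f(\omega)e^{(i\omega-1)x}\Big\{\frac{(1-e^{i\lambda_j+(i\omega-1)/n})^\nu}{(1-e^{i\lambda_j})^\nu}-1\Big\}d\omega .\end{aligned}$$

For $\kappa m\le j\le m$, the expression in braces is $O((1+|\omega|)/m)$ when $|\omega|\le cm$, and $O(|\omega|^{|\nu|})$ otherwise. Hence $\mathcal E_j=O(1/m)$.

Now write

$$(1-e^{i\lambda_j})^{-\theta}w^\tau_{\Delta^{d+\theta}x}(\lambda_j)=w_j^\tau+v_j+r_j(\theta).$$

The coefficient of $u_s$ in $r_j(\theta)$ is

$$(2\pi n)^{-1/2}e^{is\lambda_j}\Big\{\mathcal E_j\Big(\frac sn;\theta\Big)+(1-e^{i\lambda_j})^d\sum_{k\le n-s}\psi_ke^{ik\lambda_j}\mathcal E_j\Big(\frac{s+k}n;d+\theta\Big)\Big\}.$$

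This is $O(n^{-1/2}m^{-1}(1+m^dn^{-\beta}))$, and by Cauchy's estimate so is its derivative in $\theta$. By (2),

$$E\sup_\Theta|r_j|^2\le Cm^{-2}(1+m\eta_n)\le Cm^{-3/2}.$$

Thus $r_j$ contributes $O(m^{-3/4})$ to the average in the statement.

The weights $c_j(\theta)=(|1-e^{i\lambda_j}|/\lambda_m)^{2\theta}I\{j_1\le j\le j_2\}$ and their $\theta$-derivatives have bounded maximum and variation. By Lemmas 4.1 and 4.2 and (2),

$$E\sup_\Theta\Big|\frac1m\sum_jc_j(\theta)\Big\{|w_j^\tau+v_j|^2-G_0\int_0^1\tau^2\Big\}\Big|\le Cm^{-1/2}\log n .$$

Finally, $c_j(\theta)=(j/m)^{2\theta}+O(\lambda_m^2)$ for $j_1\le j\le j_2$, and $\lambda_m^2=O(m^{-1/2})$ because $\beta\le2$. ∎

**Lemma 4.5.** *Let $U$ have i.i.d. real $N(0,1)$ coefficients, and let $0<Y\le1$ and $M\ge2$. Let $A$ be an independent Poisson process of points $a=e^{i\omega-y}$, with $y\in[Y,2Y]$ and $\omega$ in a subinterval of $[0,\pi]$ of length at most $MY$. If its intensity with respect to $d\omega\,dy$ is at most $\kappa Y^{-2}$, then for an absolute constant $C$,*

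$$\mathrm{TV}(B_AU,U)\le C\kappa(M\log M)^{1/2}.$$

*Proof.* We may assume that $\varrho:=\kappa^2M\log M\le1$. Deleting the points with $\sin\omega<Y$ changes $A$ with probability $O(\kappa)$, so we may assume there are none. Let $\nu(a)\le C\kappa Y^{-2}$ be the intensity with respect to area, and $|\nu|\le\kappa M$ its total mass. The identity

$$|b_a(a')|^{-2}-1=\frac{(1-|a|^2)(1-|a'|^2)}{|a-a'|^2}$$

shows that on the support of $\nu$,

$$|b_a(a^*)|\ge c,\qquad|B_a(a')|^{-2}-1\le CY^2|a-a'|^{-2}.\tag{17}$$

*The likelihood ratio.* Let $D$ be a finite subset of the open upper half-disc. Multiplication by $B_D$ maps the real square-summable power series isometrically onto those vanishing on $D$. So the conditional law of $U$, given that it vanishes on $D$, is that of $B_DU$; compare [8].

Let $p_D$ be the density of $(U(a))_{a\in D}$ at zero. It equals $\pi^{-|D|}(\det\Sigma)^{-1/2}$, where $\Sigma$ has entries $(1-aa'^*)^{-1}$ for $a,a'\in D\cup D^*$. Cauchy's determinant formula gives

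$$p_D=\prod_{a\in D}p_a\prod_{\{a,a'\}\subset D}|B_a(a')|^{-2},\qquad p_a=\frac{1-|a|^2}{\pi|b_a(a^*)|}\asymp Y,\tag{18}$$

where the second product is over unordered pairs of distinct points.

Apply the weighted Kac–Rice formula ([2], Chapter 6) to the nondegenerate Gaussian field $(U(a_1),\dots,U(a_k))$, whose real Jacobian is $\prod|U'(a_i)|^2$. For Borel $G\ge0$ it reads

$$E\sum G(a_1,\dots,a_k;U)\prod_i|U'(a_i)|^{-2}=\int p_D\,EG(a_1,\dots,a_k;B_DU)\,da_1\cdots da_k.\tag{19}$$

Here the sum is over ordered tuples of distinct zeros in the upper half-disc, and $D=\{a_1,\dots,a_k\}$. The usual statement for bounded continuous weights extends to Borel weights because both sides define measures.

Expand the law of $A$ according to its number of points and use (19). This shows that the law of $B_AU$ has density

$$\mathcal L=e^{-|\nu|}\sum_Dp_D^{-1}\prod_{a\in D}\nu(a)|U'(a)|^{-2}$$

with respect to the law of $U$. The sum is over all subsets of the finite set of zeros of $U$ in the support of $\nu$.

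*A lower bound for $\mathcal L$.* For each such zero put

$$W_a=\frac{\nu(a)}{p_a|U'(a)|^2}\,I\{Y^3|U'(a)|^2\ge1/M\},$$

and let

$$V_1=\sum_aW_a,\qquad V_2=\sum_aW_a^2,\qquad V_3=\sum_{a\ne a'}W_aW_{a'}(1-|B_a(a')|^2).$$

By (18) and the inequality $\prod x_i\ge1-\sum(1-x_i)$ for $x_i\in[0,1]$,

$$\mathcal L\ge e^{-|\nu|}\prod_a(1+W_a)\,(1-V_3).$$

Since $\log(1+x)\ge x-x^2$ for $x\ge0$, it follows that

$$\mathrm{TV}(B_AU,U)=E\max(1-\mathcal L,0)\le E\big|V_1-|\nu|\big|+EV_2+EV_3.\tag{20}$$

*Moments.* Put $\zeta_a=Y^{3/2}B_a'(a)U(a)$. By (17), $|B_a'(a)|\asymp1/Y$. The covariance matrix of $U(a)$, viewed as a planar vector, has eigenvalues

$$\frac{1\pm(1-|b_a(a^*)|^2)^{1/2}}{2(1-|a|^2)}\asymp\frac1Y .$$

Thus $\zeta_a$ has bounded density and variance. Formula (19) with $k=1$ gives

$$EV_1=\int\nu(a)\Pr(|\zeta_a|^2\ge1/M)\,da\ge|\nu|(1-C/M),$$

$$EV_2=\int\frac{\nu(a)^2Y^3}{p_a}E\big[|\zeta_a|^{-2}I\{|\zeta_a|^2\ge1/M\}\big]da\le C\kappa|\nu|\log M\le C\varrho .$$

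With $k=2$ it gives, for any $G\ge0$,

$$E\sum_{a\ne a'}W_aW_{a'}G(a,a')=\iint G(a,a')\,Q(a,a')\,\nu(a)\nu(a')\,da\,da'.$$

Using $|B_a(a')|=|B_{a'}(a)|$ and Markov's inequality, the kernel satisfies

$$Q(a,a')\le|B_a(a')|^{-2}\Pr\big(|B_a(a')|^2|\zeta_a|^2\ge1/M\big)\le\min\{|B_a(a')|^{-2},CM\}.$$

By (17), both $Q-1$ and $Q\,(1-|B_a(a')|^2)$ are at most $C\min\{Y^2|a-a'|^{-2},M\}$. Integrate this bound against $\nu(a')\,da'$. The region $|a-a'|\le Y$ contributes $O(\kappa\log M)$. The rest contributes $O(\kappa)$, because the support lies in an annulus of width $O(Y)$.

Therefore $EV_3\le C\varrho$ and $EV_1^2\le|\nu|^2+C\varrho$. It follows that

$$E(V_1-|\nu|)^2\le C\varrho+C|\nu|^2/M\le C\varrho .$$

Substitution in (20) gives the bound $C\varrho^{1/2}$. ∎
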